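# The Memory Cost of Avoiding Forgetting in Adaptive Label-Permuted Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming continual learners aim to reuse old features and stay able to learn new ones, without task boundaries or a replay buffer. We determine, up to logarithmic factors, how much memory this takes in a worst-case linear version of the label-permuted problem. A fixed linear map of norm $B$ separates $C$ classes in $\mathbb R^d$ with unit margin and bounded scores. The labels are permuted between tasks, and the environment may examine the learner's current classifier when it chooses inputs. Learning one task from scratch costs $O(B^2)$ mistakes. For $C\le B^2\le d$ and $S\gtrsim Cd\log d$ bits of memory, we prove that the optimal number of mistakes per task, after a polynomial one-time cost, is

$$\tilde\Theta\Big(C+B^2\cdot\frac{Cd}{S}\Big).$$

The lower bound holds for every architecture and update rule. In particular, a learner whose memory is proportional to the size of the linear model saves only logarithmic factors over restarting on every task. The upper bound is attained by a new deterministic algorithm that needs no task boundaries. It also handles arbitrary norm-bounded linear heads on shared linear features, and its guarantee holds on every time interval, so it retains plasticity. The lower bound does not cover privately randomized learners on streams fixed in advance.

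## 1 Challenges of Learning Without Replay

Elsayed and Mahmood (2024) pose a demanding test for continual learning. Examples arrive one at a time and are discarded after use. The labels are permuted every so often, without warning. The same features serve every task, so a learner that retains them only has to relearn its output layer. Forgetting appears as a cost that is paid again on each new task. Loss of plasticity appears as a growing cost of learning anything new.

Their method, Utility-based Perturbed Gradient Descent (UPGD), stores a weight and a utility for each connection and keeps improving on these benchmarks. This raises a basic question. *Can a learner with memory proportional to the model size be guaranteed to avoid both problems? If not, how much memory is needed?*

We study the simplest case, in which the features are linear. Let $U\in\mathbb R^{C\times d}$ have Frobenius norm at most $B$, and suppose that it separates the classes with unit margin and bounded scores. Each half of the problem is then easy. If the permutations are disclosed, the Perceptron makes $O(B^2)$ mistakes over its whole life, on any input sequence, using $\tilde O(Cd)$ bits. If $U$ is disclosed, each permutation costs $O(C)$ mistakes.

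When neither is disclosed, the memory needed to reach $O(C)$ mistakes per task jumps to about $B^2d$ bits. This is the size of a replay buffer holding every example on which the Perceptron could err. We prove the whole trade-off between these extremes.

- **An algorithm (Theorem 1).** With $m$ stored feature directions, each task change costs $O(C+CB^2/m)$ mistakes. A more general bound covers arbitrary changing linear heads. It holds on every interval, for adversarial inputs and hidden boundaries.
- **A lower bound (Theorem 2).** For $d\ge B^2$, every $S$-bit learner can be forced to make $\Omega\big(B^2Cd/(S\log(KB))\big)$ mistakes per task over $K$ tasks. The horizon enters only through its logarithm, so the failure can last exponentially long. The environment needs to see the current classifier. Alternatively, it can read one checkpoint per task and then sample that task i.i.d.

For a deterministic learner, including a randomized one with a fixed seed, the hard stream is simply a fixed sequence of examples. In all cases its input distribution changes between tasks. The lower bound therefore does not contradict the success of UPGD on benchmarks with a fixed input distribution.

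The lower bound rests on one observation. Label permutations allow the environment to hide the true features indefinitely. While they stay hidden, almost any small perturbation of an input keeps its label. The learner must therefore remember its examples *robustly*, and in high dimension that takes many bits.

## 2 Related Works

**Addressing Both Issues.** Regularization toward important weights (Kirkpatrick et al. 2017), weight perturbation (Ash & Adams 2020), and utility gating (Elsayed & Mahmood 2024) all store a constant number of values per weight. Theorem 2 applies to each of them at finite precision.

**Memory Lower Bounds.** Chen et al. (2022) construct a hypothesis class for which accuracy on all past tasks requires memory linear in the number of tasks. Xu (2027) bounds the information needed to protect old regression tasks, by limiting how many histories a single response can serve. Our last counting step has the same form. Both works measure retention of old tasks, whereas we measure the online cost of future ones.

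Dagan et al. (2019) show that finding a linear separator of a whole dataset in one pass can require quadratic memory. In our model the stationary problem needs only nearly linear memory, and the permutations create the difficulty. Peng and Rubinstein (2023) prove memory bounds for prediction with experts, including against adversaries that see the learner's current strategy.

**Learning Shared Structure.** Lifelong representation learning usually assumes known task boundaries and i.i.d. samples (Cao et al. 2022, Wang et al. 2025). Herbster et al. (2020) allow adversarial inputs and hidden switches among recurring kernel predictors, with a per-step time cubic in the number of steps so far. We know of no earlier result that identifies the per-task cost as a function of memory in the label-permuted problem.

**Ideas Used in the Proofs.** Our algorithm combines matrix exponentiated gradient updates (Tsuda et al. 2005), the shrinking step of Frequent Directions (Liberty 2013), and periodic rescaling of the Perceptron (Dunagan & Vempala 2008). Sketched preconditioners were used for stationary comparators by Luo et al. (2016). Our lower bound uses counterexamples that eliminate almost no targets, as in the approximate fingerprints of Angluin (1990). It finds them by concentration of measure, following work on adversarial examples (Mahloujifar et al. 2019). Bubeck and Sellke (2021) showed that concentration also makes robust interpolation expensive in parameters.

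## 3 Method

### 3.1 Streams with Reusable Features

At step $t$ the learner holds a classifier $f_t$, a Borel map from $\mathbb R^d$ to distributions on $[C]$. It receives $x_t$ with $\|x_t\|\le1$, draws $\hat y_t\sim f_t(x_t)$ with a fresh coin, and then sees $y_t$. An *$S$-bit learner* keeps one of $2^S$ states between steps. Computation, a clock, and private random bits are free.

An interval of the stream is *$(B,R,h)$-coherent with $K$ tasks* if it splits into $K$ consecutive pieces with the following property. There are features $U\in\mathbb R^{r\times d}$, for some $r$, and heads $H_1,\dots,H_K\in\mathbb R^{C\times r}$ with $\|U\|_F\le B$ and $\|H_\ell\|_F\le h$. Every example $(x,y)$ of piece $\ell$ satisfies

$$\|Ux\|\le R,\qquad (H_\ell Ux)_y-(H_\ell Ux)_{y'}\ge1\quad\text{for all }y'\ne y. \tag{1}$$

A stream is *$B$-permuted* if this holds with $r=C$, $R=4$, and permutation matrices as heads, so that $h^2=C$.

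An environment fixes $U$ before the first step, and fixes each head before its task starts. We use two kinds.

- A *classifier-aware* environment may examine $f_t$ before choosing $(x_t,y_t)$. It sees neither the learner's state nor its coins.
- A *checkpoint-aware* environment reads the learner's state, including any retained random seed, at the start of each task. It then chooses a distribution and samples the task from it i.i.d. The learner's remaining coins are fresh.

### 3.2 The Utility-Budgeted Perceptron (UBP)

UBP keeps fast weights $V\in\mathbb R^{d\times C}$ and a slowly changing matrix $Z\succeq0$. The eigenvectors of $Z$ are its features, and the eigenvalues are their utilities. It runs the Perceptron in the metric $e^Z$. Useful directions receive a large gain, and every direction has gain at least one.

The gains share a budget $m$. Call $Z\succeq0$ *feasible* if $\sum_{i:\lambda_i(Z)>0}e^{\lambda_i(Z)}\le m$. A feasible matrix has rank at most $m$. For symmetric $Y$, write $Y=Y_+-Y_-$ for its positive and negative parts, and define

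$$\operatorname{Shrink}(Y)=(Y-\delta I)_+,$$

where $\delta\ge0$ is the smallest value that makes the result feasible.

> **Algorithm 1: UBP**, with positive integer parameters $m$ and $L$.
>
> Initialize $Z=0$, $V=0$, and a counter at zero. For each example $(x,y)$:
>
> 1. Predict $\hat y\in\arg\max_{y'}(V^\top e^Zx)_{y'}$. If $\hat y=y$, go to the next example.
> 2. If $x^\top e^Zx>8$, **demote**: set $Z\leftarrow\operatorname{Shrink}(Z-xx^\top)$.
> 3. Otherwise, set $V\leftarrow V+x(e_y-e_{\hat y})^\top$ and increment the counter. If it reaches $L$, **promote**: set $Z\leftarrow\operatorname{Shrink}\big(Z+VV^\top/(16L)\big)$.
> 4. After a demotion or promotion, reset $V$ and the counter to zero.

The product $VV^\top$ does not change when the labels are permuted, which lets evidence from different tasks accumulate. With $Z$ stored by its eigenvectors, a step takes $O((m+C)d)$ arithmetic operations. A demotion or promotion also needs an eigendecomposition in a space of dimension at most $m+C$.

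### 3.3 Measures of Forgetting and Plasticity

We consider guarantees of the form

$$\mathbb E[\text{mistakes on }K\text{ tasks}]\le M+cK\qquad\text{for all }K. \tag{2}$$

The one-time cost $M$ pays for discovering the features. The recurring cost $c$ measures forgetting. If (2) holds on every coherent interval, whatever came before it, then the learner has a lasting guarantee of plasticity: age and obsolete features never weaken its bound.

## 4 Results

### 4.1 UBP Against Forgetting and Loss of Plasticity

**Theorem 1.** *Suppose $L\ge80h^2\max(R^2,B^2/m)$. On every $(B,R,h)$-coherent interval with $K$ tasks, regardless of the preceding stream, UBP makes at most*

$$L\big(m\ln(em)+3K\big)$$

*mistakes. With $1280$ in place of $80$, the same bound holds for a rounded version that stores $O((m+C)d\log(2dmL))$ bits.*

For the smallest allowed $L$, the recurring cost is $O(h^2R^2+h^2B^2/m)$. The first term is the Perceptron's bound when it is given the true features. The second is the price of limited memory. For $m\le B^2/R^2$, the one-time cost is $O(h^2B^2\log(em))$. The matrix $U$ may differ between intervals, so the theorem also covers changes that invalidate the features, such as input permutations. The proof is in Appendices A and B.

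### 4.2 Every Small Learner Forgets

**Theorem 2.** *There are absolute constants $a_0,a_1>0$ with the following property. Let $C\ge2$, $B\ge2$, $d\ge B^2$, $S\ge Cd$, and $K\ge1$, and suppose that*

$$T_*:=\frac{B^2\,Cd}{S\ln(KB^2)}\ \ge\ a_0C .$$

*Consider any $S$-bit learner. It may be told the task boundaries and may use unlimited memory inside each task.*

*(a) A classifier-aware environment produces a $B$-permuted stream of $K$ tasks, of common length at least $a_1T_*$, on which the expected error rate is at least $0.4$.*

*(b) A checkpoint-aware environment produces such a stream, with i.i.d. examples within each task, on which the expected error rate is at least $0.15$.*

For example, fix $C$ and $\varepsilon\in(0,1)$, let $B$ be large, and give the learner $O(d\log B)$ bits. It then makes $\tilde\Omega(B^{2-2\varepsilon})$ mistakes per task over $\exp(B^{2\varepsilon})$ tasks. If the permutations were disclosed, the Perceptron would make $O(B^2)$ mistakes on the entire stream. The proof is in Appendix C. We have not optimized the constants.

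### 4.3 The Trade-off Between Memory and Forgetting

**Corollary 3.** *Let $2\le C\le B^2\le d$ and $B\ge2$. Consider $B$-permuted streams produced by classifier-aware environments.*

*(i) If $S\ge Cd$, every $S$-bit learner satisfying (2) with $M\ge1$ has*

$$c=\Omega\Big(C+\frac{B^2\,Cd}{S\log(MB)}\Big).$$

*(ii) If $S$ exceeds a sufficiently large constant times $Cd\log d$, an $S$-bit version of UBP satisfies (2) on every interval with*

$$M=O(CB^2\log B),\qquad c=O\Big(C+\frac{B^2\,Cd\log d}{S}\Big).$$

When $M$ is polynomial in $B$, the bounds agree up to logarithmic factors. Doubling the memory can halve the recurring cost, until that cost reaches order $C$. The lower bound does not depend on how the memory is spent, whether on examples, utilities, curvature estimates, or a wider network. The proof is in Appendix D.

### 4.4 Two Refinements

For two classes and announced boundaries, the bound on $\|Ux\|$ can be dropped. The trade-off then holds for ordinary large-margin halfspaces. Also, the logarithm of the horizon in Theorem 2 cannot be removed.

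**Proposition 4.** *Let $C=2$, let the boundaries be announced, and consider $B$-permuted streams without the restriction on $\|Ux\|$.*

*(i) For each integer $m\ge1$, a deterministic learner with $O(md\log(2dmB))$ bits satisfies (2) with $c=O(1+B^2/m)$ and $M=\operatorname{poly}(B,m)$.*

*(ii) For each integer $k\ge1$, a randomized learner with $O(d\log(2dkB))$ bits satisfies (2) with $c=O(1+B^2/k)$ and $M=ck2^k$.*

The proof is in Appendix E.

## 5 Conclusion

We characterized the recurring cost of adaptive label-permuted streams with linear features and bounded scores, in dimension $d\ge B^2$. Up to logarithmic factors and the cost of identifying the permutation, it is the cost of learning from scratch multiplied by the ratio of model size to memory. A low-rank utility matrix attains this cost without task boundaries and retains plasticity throughout. Methods that keep only a few values per weight of the linear model can improve substantially on restarting only under further assumptions about the stream. Appendix F describes the questions that remain.

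## Appendix A: Analysis of UBP

For a matrix $A\succeq0$ with $\operatorname{tr}A\le m$, define the potential

$$\Psi(Z)=\operatorname{tr}(e^Z-I)-\operatorname{tr}(AZ).$$

A feasible $Z$ satisfies $0\le\operatorname{tr}(e^Z-I)\le m$ and $\|Z\|\le\ln m$. Hence

$$-m\ln m\le\Psi(Z)\le m. \tag{3}$$

**Lemma 5.** *For symmetric $Y$, $\Psi(\operatorname{Shrink}(Y))\le\Psi(Y)+\operatorname{tr}Y_-$.*

*Proof.* We have $\operatorname{tr}e^{Y_+}-\operatorname{tr}e^Y\le\operatorname{tr}Y_-$ and $\operatorname{tr}(AY_+)\ge\operatorname{tr}(AY)$. Thus $\Psi(Y_+)\le\Psi(Y)+\operatorname{tr}Y_-$.

Let $g(s)=\sum_{\lambda_i(Y)>s}e^{\lambda_i(Y)-s}$. This function is nonincreasing and right-continuous. So the minimum $\delta$ exists, and $g(s)>m$ for $0\le s<\delta$. Therefore

$$\operatorname{tr}e^{Y_+}-\operatorname{tr}e^{(Y-\delta I)_+}=\int_0^\delta g(s)\,ds\ge m\delta.$$

Since $(Y-\delta I)_+\succeq Y_+-\delta I$, the linear term of $\Psi$ rises by at most $\delta\operatorname{tr}A\le m\delta$. ∎

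Fix a coherent interval. Put $\kappa=\max(R^2,B^2/m)$ and $A=U^\top U/\kappa$. Then $\operatorname{tr}A\le m$, and $x^\top Ax\le1$ for every input in the interval.

A *phase* runs from one reset to the next. It contains at most $L$ mistakes, and $Z$ is constant until its end. Call a phase *mixed* if it ends in a promotion and its mistakes come from more than one task.

**Lemma 6.** *A phase contained in the interval raises $\Psi$ by at most $2$. If it is not mixed, it lowers $\Psi$ by at least $3$.*

*Proof.* We use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. We also use that $0\preceq Q\preceq I$ implies

$$e^Q\preceq I+(e-1)Q,\qquad e^{-Q}\preceq I-(1-e^{-1})Q.$$

For a demotion, let $Y=Z-xx^\top$. Then $\operatorname{tr}e^Y\le\operatorname{tr}e^Z-8(1-e^{-1})$. The linear term rises by $x^\top Ax\le1$. Since $Y\succeq-xx^\top$, we have $\operatorname{tr}Y_-\le1$. By Lemma 5, the total change is at most $2-8(1-e^{-1})<-3$.

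For a promotion, each update of $V$ changes $\operatorname{tr}(V^\top e^ZV)$ by

$$2\big[(V^\top e^Zx)_y-(V^\top e^Zx)_{\hat y}\big]+2x^\top e^Zx\le16 .$$

Thus $Q=VV^\top/(16L)$ satisfies $\operatorname{tr}Q\le\operatorname{tr}(e^ZQ)\le1$. Since $Z+Q\succeq0$, Lemma 5 bounds the change in $\Psi$ by

$$(e-1)-\operatorname{tr}(AQ)\le2.$$

If all $L$ mistakes come from a task with head $H$, then (1) gives $\operatorname{tr}(HUV)\ge L$. By Cauchy–Schwarz, $\|UV\|_F\ge L/h$. Hence

$$\operatorname{tr}(AQ)=\frac{\|UV\|_F^2}{16\kappa L}\ge\frac{L}{16\kappa h^2}\ge5,$$

and the change is below $-3$. ∎

*Proof of Theorem 1.* To cover rounding, we allow each phase to raise $\Psi$ by one additional unit. At most $K-1$ of the phases contained in the interval are mixed. Let $J$ count the others. These phases are consecutive, so (3) and Lemma 6 give

$$2J\le m\ln(em)+3(K-1).$$

At most two further phases meet the interval. The number of phases is therefore at most

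$$J+(K-1)+2\le m\ln(em)+3K.$$

Each contains at most $L$ mistakes. ∎

## Appendix B: Finite Precision

Let $\epsilon=1/(8dm^2L)$, and suppose $L\ge1280\kappa h^2$.

**Inputs.** Round each input coordinate toward zero to a multiple of $\epsilon$. This moves the input by at most $\epsilon\sqrt d$ and keeps it in the unit ball. Since $B\le\sqrt{\kappa m}$ and $hB\le\sqrt{mL}$, the rounded examples have $\|Ux\|\le2\sqrt\kappa$ and margin at least $1/2$. After doubling the heads, the rounded interval is $(B,2\sqrt\kappa,2h)$-coherent. The condition on $L$ in Appendix A then holds. The entries of $V$ are multiples of $\epsilon$ of size at most $L$.

**Utilities.** Write a newly computed feasible matrix as $Z=FF^\top$ with $F\in\mathbb R^{d\times m}$. Then $\|F\|_F^2=\operatorname{tr}Z\le m$. Round $F$ toward zero to obtain $\tilde F$. Store $\tilde F$, and use $\operatorname{Shrink}(\tilde F\tilde F^\top)$ in place of $Z$.

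The error $E=\tilde F\tilde F^\top-Z$ has trace norm

$$\|E\|_1\le\|\tilde F-F\|_F\big(\|\tilde F\|_F+\|F\|_F\big)\le2m\epsilon\sqrt d\le 1.$$

Along the segment from $Z$ to $Z+E$, the gradient of $\Psi$ has operator norm at most $em+m\le4m$. By Lemma 5, rounding raises $\Psi$ by at most

$$8m^2\epsilon\sqrt d\le1. \tag{4}$$

This is the allowance made in Appendix A. Storing $\tilde F$, $V$, and the counter takes $O((m+C)d\log(2dmL))$ bits. ∎

For later use, rounding moves $Z$ by at most $2\|E\|$ in operator norm. Indeed, $Z+E\succeq 0$ and $Z+E-\|E\|I\preceq Z$, so the shift used by Shrink is at most $\|E\|$.

## Appendix C: Proof of the Lower Bound

We use two standard facts.

- **Gaussian concentration** (Borell 1975). If $\gamma=\mathcal N(0,\nu^2I)$ and $\gamma(D)\ge1/2$, then $\gamma\{x:\operatorname{dist}(x,D)\ge r\}\le e^{-r^2/(2\nu^2)}$.
- **Singular values** (Davidson & Szarek 2001). For $q\le d$, all singular values of a $d\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$.

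### C.1 Hidden Features

Set

$$k=\ln(KB^2),\qquad P=\lfloor C/2\rfloor,\qquad n=\Big\lceil\frac{2^{22}kS}{Cd}\Big\rceil,\qquad N=\Big\lfloor\frac{B^2}{128nP}\Big\rfloor,$$

$$T=NP,\qquad q=nT,\qquad \rho^2=\frac1{1024Nk}.$$

We have $k\ge1$ and $n\le2^{23}kS/(Cd)$. Taking $a_0=2^{41}$ ensures that $N\ge1$ and

$$T\ge\frac{B^2}{256n}\ge2^{-31}T_*\ge2000.$$

Since $P\ge C/3$, we also have

$$q\le\frac{B^2}{128}\le\frac d{128},\qquad nP\ge\frac{2^{22}kS}{3d}. \tag{5}$$

Draw independent *prototypes* $\theta_{j,p,i}$ from $\gamma=\mathcal N(0,I/(4d))$, for $j\in[n]$, $p\in[P]$, and $i\in[N]$. The $T$ prototypes with first index $j$ form *group* $j$. Let $\Theta\in\mathbb R^{d\times q}$ contain all prototypes as columns. Call $\Theta$ *regular* if its singular values lie in $[1/4,3/4]$. This fails with probability at most $2e^{-d/32}$.

For regular $\Theta$, let $\theta^*_{j,p,i}$ be the columns of $\Theta(\Theta^\top\Theta)^{-1}$. They form the dual basis of the prototypes, and their matrix has operator norm at most $4$. Draw independent uniform signs $s_{j,p}$, and put

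$$w_{j,p}=\sum_i\theta^*_{j,p,i},\qquad u_p=\sum_js_{j,p}w_{j,p}.$$

Let rows $2p-1$ and $2p$ of $U$ be $2u_p^\top$ and $-2u_p^\top$. If $C$ is odd, the last row is zero. Since $\|u_p\|^2\le16nN$, we have $\|U\|_F^2\le128nNP\le B^2$.

Each task draws a uniform group $j$ and a uniform permutation $\pi$ of $[C]$, independently of everything before it. For a prototype $\theta=\theta_{j,p,i}$, write $y^+=\pi(2p-1)$ and $y^-=\pi(2p)$. The task uses only *nearby examples*, meaning

$$(\theta+\Delta,\ y^+)\quad\text{or}\quad(-\theta+\Delta,\ y^-),\qquad\|\Delta\|\le\rho.$$

Its head first swaps coordinates $2p-1$ and $2p$ for each $p$ with $s_{j,p}=-1$, and then applies $\pi$.

**Lemma 7.** *Fix a regular $\Theta$ and a nearby example chosen independently of the signs. Its input has norm at most one. It satisfies (1) with $R=4$, except with probability $\sqrt2e^{-k}$ over the signs. If $\Delta=0$, it always satisfies (1).*

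*Proof.* The input $x=\pm\theta_{j,p,i}+\Delta$ has norm at most $3/4+\rho\le1$. Duality gives

$$\big(\langle u_{p'},x\rangle\big)_{p'\in[P]}=\pm s_{j,p}e_p+\xi,\qquad \xi=\sum_{j',p'}s_{j',p'}\langle w_{j',p'},\Delta\rangle e_{p'}.$$

If $\|\xi\|\le1/4$, the correct label has score at least $3/2$ and every other label has score at most $1/2$. Also $\|Ux\|\le\sqrt8\cdot5/4<4$.

The matrix with columns $w_{j',p'}$ has operator norm at most $4\sqrt N$. Thus $\xi$ is a randomly signed sum of vectors $b_\alpha$ with

$$\sum_\alpha\|b_\alpha\|^2\le16N\rho^2=\frac1{64k}=:v.$$

Let $g$ be a standard Gaussian vector. Using $\cosh z\le e^{z^2/2}$,

$$\mathbb E\,e^{\|\xi\|^2/(4v)}=\mathbb E\,e^{\langle g,\xi\rangle/\sqrt{2v}}\le\mathbb E\,e^{\sum_\alpha\langle g,b_\alpha\rangle^2/(4v)}=\det\Big(I-\frac1{2v}\sum_\alpha b_\alpha b_\alpha^\top\Big)^{-1/2}\le\sqrt2.$$

The last step holds because the subtracted matrix is positive semidefinite with trace at most $1/2$. Markov's inequality gives $\Pr(\|\xi\|>1/4)\le\sqrt2e^{-k}$. ∎

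Below we define two *ideal environments* that never consult the signs. Each selects at most $T$ nearby examples per task. To analyze them, extend the learner arbitrarily to inputs outside the unit ball.

By Lemma 7, the probability that $\Theta$ is irregular or that some selected example violates (1) is at most

$$2e^{-d/32}+\sqrt2\,KTe^{-k}\le0.02. \tag{6}$$

The actual environment follows the ideal one until it is about to select an invalid example. From then on it uses unperturbed prototypes. If $\Theta$ is irregular, it uses a constant valid stream instead. The actual stream is always $B$-permuted. By (6), its expected error rate is at least the ideal rate minus $0.02$.

### C.2 The Classifier-Aware Environment

The ideal environment visits the $T$ prototypes of the chosen group in a fixed order. At prototype $\theta$, with current classifier $f$, define

$$D^+=\{x:f(x)(y^+)\le1/2\},\qquad D^-=\{x:f(-x)(y^-)\le1/2\}.$$

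It then acts as follows.

1. If the open ball of radius $\rho$ around $\theta$ meets $D^+$ in positive measure, it draws $x$ uniformly from the intersection and presents $(x,y^+)$.
2. Otherwise, if the ball meets $D^-$ in positive measure, it draws $x$ uniformly from that intersection and presents $(-x,y^-)$.
3. Otherwise, it calls $\theta$ *protected* and presents $(\theta,y^+)$.

At an unprotected prototype, the learner errs with probability at least $1/2$.

**One classifier rarely protects a fresh prototype.** We have $D^+\cup(-D^-)=\mathbb R^d$, and $\gamma$ is symmetric. Thus one of $D^+,D^-$ has measure at least $1/2$. Let $D$ be the support of $\gamma$ restricted to that set. Then $\gamma(D)\ge1/2$, and protection implies $\operatorname{dist}(\theta,D)\ge\rho$. For $\theta$ independent of $f$, concentration gives

$$\Pr(\theta\text{ is protected})\le e^{-2d\rho^2}=e^{-d/(512Nk)}. \tag{7}$$

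**No memory state protects many prototypes.** Fix a task number, its permutation, and all coins of the learner and of the environment's uniform draws. These are independent of $\Theta$. Fix also a state $\sigma$. For each group $j$ separately, run the task starting from $\sigma$. Let $X_\sigma$ be the total number of protected prototypes in these $n$ runs.

Reveal the prototypes in the order in which the runs use them. The classifier facing a prototype depends only on earlier prototypes of its group. Hence (7) holds conditionally at every step. A union bound over subsets, followed by (5), gives

$$\Pr(X_\sigma\ge q/10)\le2^q\exp\Big(-\frac{nPd}{5120k}\Big)\le2^Se^{-273S}.$$

Now take a union bound over the $2^S$ states. With probability at least $0.99$, we have $X_\sigma<q/10$ for every $\sigma$. This covers the learner's actual state, however that state depends on $\Theta$.

The actual group is uniform and independent of the state, of $\Theta$, and of the coins. The expected fraction of protected prototypes in the task is therefore at most $0.11$. The ideal error rate is at least $0.445$. Subtracting $0.02$ proves Theorem 2(a). ∎

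### C.3 The Checkpoint-Aware Environment

Each task now has length $T'=\lfloor T/10\rfloor\ge200$. Fix a task number, its permutation, and a state $\sigma$.

A *pool* for a group consists of $T$ vectors $\theta'_{p,i}$ and signs $\varepsilon_{p,i}$. Its examples are the points $\varepsilon_{p,i}\theta'_{p,i}$, labeled $y^+$ or $y^-$ according to the sign. Let $\beta$ be the probability that the learner, started from $\sigma$, makes fewer than $T'/4$ mistakes on $T'$ uniform draws from the pool. Call the pool *hard* if $\beta\le e^{-0.05T'}$.

**A fresh random pool is hard.** Draw the vectors from $\gamma$ and the signs uniformly. Then the points $\varepsilon_{p,i}\theta'_{p,i}$ are independent of the signs. At each step, the sampled index is new with conditional probability at least $0.9$. Given a new index and its input, the two possible labels are equally likely.

Thus every step has conditional mistake probability at least $0.45$. Hoeffding's inequality gives $\mathbb E\beta\le e^{-0.08T'}$. By Markov's inequality, the pool fails to be hard with probability at most $e^{-0.03T'}<0.003$.

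Let $\mathcal G_\sigma$ be the set of matrices $\Theta'\in\mathbb R^{d\times q}$ for which some choice of signs makes at least $0.9n$ of the $n$ pools hard. Another application of Markov's inequality shows that $\mathcal G_\sigma$ has probability at least $1/2$ under the law of $\Theta$.

**The true prototypes are close to hard pools.** Gaussian concentration in the Frobenius norm gives

$$\Pr\big(\operatorname{dist}_F(\Theta,\mathcal G_\sigma)^2\ge S/d\big)\le e^{-2S}.$$

Take a union bound over states. With probability at least $0.99$, every $\sigma$ admits $\Theta'\in\mathcal G_\sigma$ with $\|\Theta'-\Theta\|_F^2<S/d$. We can choose $\Theta'$ measurably from a countable dense subset of $\mathcal G_\sigma$.

By (5), the number of columns displaced by more than $\rho$ is at most

$$\frac{S}{d\rho^2}=\frac{1024NkS}{d}\le0.001q.$$

So at most $0.1n$ groups have more than $0.01T$ such columns. At least $0.8n$ groups therefore have a hard pool in which at least $0.99T$ examples are nearby examples for the true prototypes.

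If the sampled group is one of these, the ideal environment uses the uniform distribution on those nearby examples. In all other cases it uses unperturbed prototypes.

Restricting the pool multiplies the probability of any index sequence by at most $0.99^{-T'}$. Hence the probability of making fewer than $T'/4$ mistakes remains at most

$$0.99^{-T'}e^{-0.05T'}<0.001.$$

The ideal error rate is at least $0.99\cdot0.8\cdot0.999/4>0.19$. We apply (6) to the entire support of each task, so the actual environment switches only at a boundary and every task remains i.i.d. Subtracting $0.02$ proves Theorem 2(b). Both parts hold with $a_1=2^{-36}$. ∎

## Appendix D: Proof of Corollary 3

**Lower bound.** Let each task present $e_1,\dots,e_C$ under a fresh uniform permutation, with $U=[I_C\ \ 0]$. Each of the first $C-1$ examples causes a mistake with probability at least $1/2$. Letting $K$ grow in (2) gives $c\ge(C-1)/2\ge C/4$.

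Next take $K=\lceil10M\rceil$, so that $\ln(KB^2)=O(\log(MB))$. If $T_*<a_0C$, the previous bound already gives $c=\Omega(T_*)$. Otherwise, Theorem 2(a) gives $0.4KT\le M+cK$ for an integer $T\ge a_1T_*$. Hence $c\ge0.3T=\Omega(T_*)$.

**Upper bound.** Apply the rounded version of Theorem 1 with $h^2=C$, $R=4$, and

$$m=\Theta\Big(\min\Big\{B^2,\frac{S}{d\log d}\Big\}\Big),\qquad L=\big\lceil1280\,C\max(16,B^2/m)\big\rceil .$$

Both parameters are polynomial in $d$. With a sufficiently small constant in the choice of $m$, the state fits in $S$ bits. Finally, $Lm=O(CB^2)$, which gives the stated $M$. ∎

## Appendix E: Proof of Proposition 4

Write the labels as $\pm1$. Round the inputs toward zero with mesh $1/(3B\sqrt d)$, and let $u$ be twice the difference of the rows of $U$. Then $\|u\|^2\le8B^2$. Task $\ell$ has a sign $s_\ell$ such that $s_\ell y\langle u,x\rangle\ge1$ on all its rounded examples.

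**Part (i).** Put $L=1+\lceil24B^2/m\rceil$ and $\eta=1/(48mL^3)$. Start with $Z=0$.

A phase begins with $v=0$ and a copy $Z_0=Z$. It predicts $\operatorname{sign}(v^\top e^Zx)$. On its $i$-th mistake, with $z_i=yx$, it sets

$$v\leftarrow v+z_i,\qquad Z_i=\operatorname{Shrink}(Z_{i-1}-\eta z_iz_i^\top).$$

After $L$ mistakes it sets $Z\leftarrow\operatorname{Shrink}(Z_L+\eta vv^\top)$. An unfinished phase is discarded at a task boundary.

Round each new matrix as in Appendix B, with mesh $\eta/(32m^2d)$. Each rounding moves the matrix by at most $\eta$ and, by the calculation in (4), raises $\Psi$ by at most $\eta/4$.

Use $A=muu^\top/(8B^2)$ in the potential. For a completed phase, let

$$G=vv^\top-\sum_iz_iz_i^\top=\sum_{i\ne j}z_iz_j^\top .$$

Every update follows a mistake, so $\operatorname{tr}(e^ZG)\le0$. All updates belong to one task, so

$$\operatorname{tr}(AG)\ge\frac{mL(L-1)}{8B^2}\ge3L.$$

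It remains to bound the error in the first-order approximation of $\Psi$. Subtracting $\eta z_iz_i^\top$ cannot increase any eigenvalue, so Shrink only clips the negative part. Subtraction, clipping, and rounding together move the copy by at most $3\eta$.

Every matrix $Y$ on the segments of the rank-one updates therefore satisfies $\|Y-Z\|\le4\eta L^2\le1$. It follows that

$$\|e^Y-e^Z\|\le em\|Y-Z\|\le12m\eta L^2.$$

The rank-one updates have total trace norm at most $2\eta L^2$. Their approximation error is thus at most $24m\eta^2L^4=\eta L/2$. By Lemma 5, shrinking adds at most $\eta L$. The $L+1$ roundings add at most $\eta L/2$.

A completed phase therefore changes $\Psi$ by at most $-3\eta L+2\eta L=-\eta L$. By (3), at most $48m^2L^2\ln(em)$ phases are completed. Each task has at most one unfinished phase, so the number of mistakes is at most

$$L\big(K+48m^2L^2\ln(em)\big).$$

The state consists of two rounded matrices of rank at most $m$, one vector, and a counter. ∎

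**Part (ii).** Put $L=\lfloor8B^2/k\rfloor+1$. The learner stores $w$, initially zero, and repeats the following *trial*.

1. Starting from $w$, run the Perceptron until it makes $L$ mistakes, obtaining $w_+$.
2. Starting again from $w$, run it with labels and predictions negated until it makes $L$ mistakes, obtaining $w_-$.
3. Replace $w$ by $w_+$ or $w_-$ according to a fair coin.

An unfinished trial is discarded at a task boundary. After $k$ completed trials the learner resets $w$ to zero, which ends an *epoch*.

Suppose that all $k$ coins of an epoch matched the signs of their tasks. The final $w$ would result from $kL$ correctly signed Perceptron updates. It would satisfy $\langle u,w\rangle\ge kL$ and $\|w\|^2\le kL$. This forces $kL\le8B^2$, a contradiction.

Each task's sign is fixed before its coins are tossed. Hence an epoch ends with conditional probability at most $1-2^{-k}$, and the expected number of epochs started is at most $2^k$. Each trial costs at most $2L$ mistakes, so the expected total is at most $2L(K+k2^k)$. The state consists of three vectors on the input grid and a constant number of counters. ∎

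## Appendix F: Future Works

Theorem 2 needs the environment to see the classifier or a checkpoint. We do not know the optimal trade-off for a privately randomized learner on a stream fixed in advance, or against an environment that sees only its predictions. The answer may be different. The related problem of online PCA can be solved with linear memory against oblivious adversaries (*Nearly optimal online PCA with linear memory*, 2026). A similar result here would give private weight perturbation a provable advantage over every deterministic rule.

Two quantitative questions also remain. Our trade-off assumes $d\ge B^2$, and the low-dimensional regime is open. For superpolynomial $M$, the lower bound depends on the product of the number of stored vectors and $\log M$. The two algorithms of Proposition 4 exploit these resources separately, and we do not know whether one learner can obtain their product.

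Finally, the lower bound applies to networks of any depth, but the upper bound assumes linear features of the given inputs. Extending it to learned nonlinear features is open.
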